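\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rows}{\bC^{1\times L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\title{Almost Sure Recovery in Continuous Compressed Sensing\\ Without the Full Spark Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many components can be recovered from $M$ noiseless samples of $L$ measurement vectors when a null set of signals is disregarded. Consider a real-analytic dictionary with $d$ real parameters whose atoms span $\bC^M$ and are pairwise nonparallel. We define a number $K^*$ by counting unknowns in the data and in their linear compressions. Atomic $\ell_0$ norm minimization fails for almost every signal with more than $K^*$ components. We prove that it succeeds for almost every signal with at most $K^*-d(d+7)/2$ components. For $L=1$ we assume a nondegeneracy condition, which undamped sinusoids satisfy. For $d$-dimensional sinusoids sampled on any finite set that is not contained in a hyperplane, we compute $K^*$ from the numbers of samples on affine subspaces. For integer linear arrays with coprime differences, we give a necessary and sufficient condition. If such an array is not uniform, the condition is $K<2LM/(2L+1)$, together with $K\le M-2$ when the array is symmetric. The results concern identifiability, and no efficient algorithm is claimed.
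\end{abstract}

\section{Introduction}

In continuous compressed sensing (CCS), a superposition of $K$ atoms with continuous parameters is recovered from $M$ samples \cite{tang}. In direction of arrival estimation, for example, the atoms are sinusoids, the sampling set $\Omega$ is the array geometry, and there are $L$ measurement vectors or snapshots. Yang and Xie \cite{yx} formulated this problem as atomic $\ell_0$ norm minimization. They showed that recovery from the data $\m Y\in\bC^{M\times L}$ is exact if
\begin{equation}
K<\frac{\spark-1+\rank(\m Y)}{2},\label{eq:yx}
\end{equation}
where the spark is the size of the smallest linearly dependent set of atoms. The right-hand side is at most $(M+L)/2$, yet they reported successful recoveries above this value in simulations. This raises the question of the true limit for typical signals, and of its dependence on the array.

The classical answer is due to Wax and Ziskind \cite{wz}; see also \cite[Section 2.3]{survey}. If the spark equals $M+1$, then $K<2LM/(2L+1)$ suffices for fixed frequencies and almost all amplitudes. On the integer grid, however, this assumption holds only for uniform arrays. Indeed, if $\Omega\subset\bZ$ is not a set of consecutive integers, then $D=\max\Omega-\min\Omega\ge M$. The $M$ atoms with frequencies $0,1/D,\dots,(M-1)/D$ have equal first and last entries and are therefore dependent (cf.\ \cite{mp}). The spark of a large array can be as small as $3$, and determining it in general is an open problem \cite{matter,pesavento}. For atoms with several parameters, necessary conditions follow from dimension counting \cite{hn}. Sufficient conditions are known for full rectangular grids: for one snapshot in two dimensions, about $M/4$ components are identified in \cite{jst} and about $0.34M$ in \cite{ll}, against a count of $M/2$. General parametrized dictionaries are treated in \cite{ddl} when the amplitude matrix has rank $K$, which requires $L\ge K$.

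In this paper, we determine the limit without the full spark assumption and for every $L$. For analytic dictionaries with $d$ parameters, under the assumptions of Subsection \ref{sec:model}, we show that counting gives the limit up to an additive constant that depends on $d$ only. The count must include the linear compressions of the data that hide some parameters. For sinusoids we show that it is enough to consider subarrays lying on affine subspaces, which makes the bound explicit for every geometry. For integer linear arrays with coprime differences we decide every case, including the one with as many unknowns as equations. The answer depends on the geometry only through whether the array is uniform and whether it is symmetric.

Several tools come from the study of secant varieties. Lemma \ref{lem:stall} is a real-analytic form of an argument of \AA dlandsvik \cite{adl}, as used by Blomenhofer and Casarotti \cite{bc}. Uniqueness is deduced from tangential contact and a trisecant argument, following \cite{cc,co,mm}. Products of complex varieties with projective spaces, the analogue of several snapshots, are studied in \cite{bbcc}. Full rectangular grids lead to Segre--Veronese varieties, to which this literature applies. For general sampling sets it leaves a gap. The bound of \cite{bc} uses an irreducible group action and loses about the dimension of the variety, which here is $2L+d$. The toric bound of \cite{lmr} loses a multiple of the largest number of points on a hyperplane. The main new steps here are the removal of the dependence on $L$ (Lemma \ref{lem:plain}), the explicit threshold (Theorem \ref{thm:flats}) and the classification of linear arrays (Theorem \ref{thm:linear}).

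\section{Almost Sure Recovery via Atomic $\ell_0$ Norm Minimization}

\subsection{Problem Formulation}\label{sec:model}

Let $\Theta$ be a connected, second countable real-analytic manifold of dimension $d\ge1$. A dictionary is a real-analytic map $\m a:\Theta\to\bC^M$. Unless stated otherwise we assume the following.
\begin{itemize}
\item[(A1)] The atoms $\m a(f)$ span $\bC^M$.
\item[(A2)] Any two atoms with different parameters are linearly independent, i.e., the spark is at least $3$.
\end{itemize}
The first assumption is a normalization, and the second says that a single component can be identified. In Theorem \ref{thm:main} we also use the following condition.
\begin{itemize}
\item[(A3)] Either $L\ge2$, or $\m a(f),\partial_1\m a(f),\dots,\partial_d\m a(f)$ are linearly independent over $\bC$ for some $f$.
\end{itemize}

A component is a pair $x=(f,\m s)\in X\triangleq\Theta\times\rows$. A signal $\m x=(x_1,\dots,x_K)\in X^K$, $K\ge1$, produces the data
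\[
\m Y=\Phi(\m x)\triangleq\sum_{k=1}^K\m a(f_k)\m s_k\in\bC^{M\times L}.
\]
Atomic $\ell_0$ norm minimization seeks a decomposition of $\m Y$ with the fewest atoms.

\begin{defi}[Almost sure recovery]
A signal $\m x\in X^K$ is identifiable if every $\m x'\in X^K$ with $\Phi(\m x')=\Phi(\m x)$ is a permutation of $\m x$. The number $K$ is recoverable if almost every $\m x\in X^K$ is identifiable.
\end{defi}

Zero amplitudes are allowed in $\m x'$. Hence $\m x$ is identifiable exactly when it is the unique sparsest decomposition of its data. Null sets refer to Lebesgue measure in local coordinates, so the definition covers every distribution of parameters and amplitudes that has a density.

Coherent sources are covered as well. Suppose that the amplitude matrix, with rows $\m s_k$, is $\m S=\m S_0\m R$, where $\m R\in\bC^{r\times L}$ has rank $r$. Multiplication by $\m R$ and by a right inverse shows that $(\m f,\m S)$ is identifiable if and only if $(\m f,\m S_0)$ is. For generic $\m S_0$, the results below therefore hold with $r$ in place of $L$.

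\subsection{Counting Bound of a Continuous Dictionary}

A signal has $K(2L+d)$ real unknowns and the data have $2LM$ real entries. This is not the only relevant count. If a linear compression of the data hides some of the parameters, then these must be read from the part that the compression discards.

\begin{defi}[Counting bound]
For a nonzero complex matrix $\m P$ with $M$ columns, let $\nu(\m P)=M-\rank\m P$. Let $e(\m P)$ be the generic real rank of the map $f\mapsto\bC\m P\m a(f)$ into projective space. The counting bound is
\begin{equation}
K^*\triangleq\min\left\{\frac{2LM}{2L+d},\ \min_{\m P\ne\m0,\ e(\m P)<d}\frac{2L\,\nu(\m P)}{d-e(\m P)}\right\}.\label{eq:count}
\end{equation}
\end{defi}

\begin{thm}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item If $K>K^*$, then almost every $\m x\in X^K$ shares its data with a continuum of other signals.
\item If (A3) holds, then $K$ is recoverable whenever
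\begin{equation}
K\le K^*-\frac{d(d+7)}2\qquad\text{or}\qquad K<K^*-2(L+d-1).\label{eq:suff}
\end{equation}
\end{enumerate}
\end{thm}

By Theorem \ref{thm:main}, the probability of recovery drops from one to zero within a window whose width is bounded independently of $M$, $L$ and the dictionary. The constant in the first condition has to grow at least linearly with $d$. Indeed, recovery requires the $d$ derivatives of an atom to be independent over $\bR$ modulo the span of the $K$ atoms, so that $K\le M-d/2$, whereas $K^*\to M$ as $L\to\infty$.

\subsection{Sinusoids on Arbitrary Sampling Sets}

Let $\Omega\subset\bR^d$ consist of $M$ points that do not lie on one hyperplane. After a translation we have $0\in\Omega$. Consider
\begin{equation}
\m a(f)=\left[e^{i2\pi\langle n,f\rangle}\right]_{n\in\Omega},\qquad \Theta=\bR^d/\Gamma,\qquad \Gamma=\{f:\langle n,f\rangle\in\bZ\text{ for all }n\in\Omega\}.\label{eq:fourier}
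\end{equation}
The group $\Gamma$ is discrete, and the quotient identifies frequencies that have the same atom. If $\Omega$ generates the group $\bZ^d$, then $\Theta$ is the usual torus. Assumption (A1) is the independence of characters, (A2) holds because the entry at $n=0$ is $1$, and (A3) holds because $\Omega$ is not on a hyperplane.

\begin{thm}\label{thm:flats}
For the dictionary in \eqref{eq:fourier},
\begin{equation}
K^*=\min\left\{\frac{2LM}{2L+d},\ \min_F\frac{2L\,|\Omega\setminus F|}{d-\dim F}\right\},\label{eq:flats}
\end{equation}
where $F$ ranges over the nonempty proper affine subspaces of $\bR^d$ spanned by points of $\Omega$.
\end{thm}

Theorems \ref{thm:main} and \ref{thm:flats} show that, up to the additive constant, a sampling set can lose capacity in only one way: by placing too many of its points on an affine subspace. Shift invariance, holes and the spark play no role.

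\subsection{Necessary and Sufficient Condition for Linear Arrays}

With one parameter per atom, the window almost disappears.

\begin{thm}\label{thm:one}
Let $d=1$ and assume (A1) and (A2). If $K<\frac{2LM}{2L+1}$ and $K\le M-2$, then $K$ is recoverable.
\end{thm}

For the model of \cite{yx} we decide the remaining cases as well. Let $\Omega\subset\bZ$ with $M\ge2$, $\min\Omega=0$ and $\max\Omega=D$, and let $\Theta=\bR/\bZ$. We assume $\gcd\Omega=1$, since otherwise not even one frequency is identifiable. The array is \emph{uniform} if $D=M-1$, and \emph{symmetric} if it equals its reflection $\Omega^*\triangleq D-\Omega$.

\begin{thm}\label{thm:linear}
For such an array and any $L\ge1$, the number $K$ is recoverable if and only if
\begin{enumerate}
\item $K\le\frac{2LM}{2L+1}$, when $\Omega$ is uniform;
\item $K<\frac{2LM}{2L+1}$, when $\Omega$ is not symmetric;
\item $K<\frac{2LM}{2L+1}$ and $K\le M-2$, when $\Omega$ is symmetric but not uniform.
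\end{enumerate}
\end{thm}

Hence every such sparse array identifies, almost surely, at most one source fewer than the uniform array with the same number of sensors. Unlike in \cite{wz}, the exceptional set involves the frequencies as well as the amplitudes. This cannot be avoided once $K$ reaches the spark.

\subsection{The Noisy Case}

Suppose that we observe $\widetilde{\m Y}$ with $\|\widetilde{\m Y}-\Phi(\m x)\|_{\rm F}\le\eta$, and minimize the number of atoms subject to a residual of Frobenius norm at most $\eta$.

\begin{cor}\label{cor:noise}
Let $\Omega$ in \eqref{eq:fourier} generate $\bZ^d$, and let $K$ be recoverable. For almost every $\m x\in X^K$ there are $C,\eta_0>0$, depending on $\m x$ and $\Omega$, with the following property. If $\eta\le\eta_0$, then every minimizer has exactly $K$ atoms, and up to order its frequencies and amplitudes are within $C\eta$ of the true ones.
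\end{cor}

\section{Proofs for Dictionaries With $d$ Parameters}

\subsection{Tangent Spaces and the Necessary Condition}

We regard $V=\bC^{M\times L}$ as a real vector space, and dimensions of its subspaces are real. For $x=(f,\m s)$ let
\[
T_x\triangleq\left\{\m a(f)\m u+\partial_v\m a(f)\,\m s:\ \m u\in\rows,\ v\text{ tangent to }\Theta\text{ at }f\right\}.
\]
The image of the differential $D\Phi(\m x)$ is $\cT(\m x)\triangleq T_{x_1}+\dots+T_{x_K}$. We write $U_{\m f}\subset\bC^M$ for the complex span of $\m a(f_1),\dots,\m a(f_K)$.

An analytic family of linear maps over a connected manifold has its maximal rank on an open set with null complement. All dimensions below are sums and differences of such ranks, so they are constant almost everywhere. By the definition of $e(\m P)$,
\begin{equation}
\dim\m PT_x=2L+e(\m P)\quad\text{for almost every }x.\label{eq:dim}
\end{equation}
Assumption (A2) and the constant rank theorem give $e(\m I)=d$. We also have
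\begin{equation}
e(\m P)=0\quad\Longrightarrow\quad\rank\m P=1.\label{eq:rankone}
\end{equation}
Indeed, if $e(\m P)=0$, then $\m P\m a(f)$ stays on one complex line for $f$ in an open set. By analyticity it does so for all $f$, and (A1) applies.

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
For almost every $\m x$ we have $\dim\cT(\m x)\le2LM$ and, by \eqref{eq:dim}, $\dim\cT(\m x)\le2L\nu(\m P)+K(2L+e(\m P))$. If $K>K^*$, one of these bounds is less than $K(2L+d)=\dim X^K$. By the constant rank theorem, the fiber of $\Phi$ through almost every point has positive dimension.
\end{proof}

\subsection{Independence of the Tangent Spaces}

Let $x_j=(f_j,\m s_j)$, $j\ge0$, be independent and identically distributed, where $f_j$ has a positive density on $\Theta$ and $\m s_j$ is an independent standard complex Gaussian vector. Let $g_1,g_2,\dots$ be further independent copies of $f_0$. For a fixed integer $J\ge0$ put
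\begin{equation}
\cT_k\triangleq\sum_{j=1}^J\m a(g_j)\rows+\sum_{j=1}^kT_{x_j},\qquad \kappa_k\triangleq\dim\left(T_{x_0}\cap\cT_k\right).\label{eq:Tk}
\end{equation}
The numbers $\kappa_k$ are almost surely (a.s.) constant and are nondecreasing in $k$.

We will use the following observation, for $\m a$ and for its compressions $\m P\m a$. If $\kappa_k=0$, then the sums defining $\cT_k$ and $\cT_{k+1}$ are a.s.\ direct. To see this, rename the parameter of any one summand as $x_0$ or $f_0$. That summand becomes a subspace of $T_{x_0}$, and the sum of the others is contained in a space distributed as $\cT_k$ and independent of $x_0$.

\begin{lem}\label{lem:stall}
Assume (A1) only. If $\kappa_k=\kappa_{k+1}>0$, then either $\cT_k=V$ a.s., or there is $\m P\ne\m0$ with
\begin{equation}
e(\m P)<e(\m I)\quad\text{and}\quad 2L\nu(\m P)\le k\left(e(\m I)-e(\m P)\right).\label{eq:stall}
\end{equation}
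\end{lem}

\begin{proof}
In $\cT_k$, replace one $x_j$ by $x_{k+1}$, or one $g_j$ by $f_{k+1}$. The new space has the law of $\cT_k$ and lies in $\cT_{k+1}$. Since $\kappa_k=\kappa_{k+1}$, both it and $\cT_k$ meet $T_{x_0}$ exactly in $T_{x_0}\cap\cT_{k+1}$. Thus $T_{x_0}\cap\cT_k$ is a.s.\ unchanged when one parameter of $\cT_k$ is resampled. Resampling the parameters one after another gives $T_{x_0}\cap\cT_k\subset\cT_k'$ a.s., where $\cT_k'$ is an independent copy of $\cT_k$.

Let $E$ be the deterministic real subspace of all $\m Y\in V$ that belong to $\cT_k$ with probability one. Taking a basis of $E$ shows that $E\subset\cT_k$ a.s. Conditioning on $x_0$ and $\cT_k$ in the previous inclusion shows that
\begin{equation}
T_{x_0}\cap\cT_k\subset E\quad\text{a.s.}\label{eq:inE}
\end{equation}
For invertible $\m G\in\bC^{L\times L}$, the substitution $\m s_j\mapsto\m s_j\m G$ preserves null sets and turns $\cT_k$ into $\cT_k\m G$. So $E\m G\subset E$. Every matrix is a sum of two invertible ones, so this holds for all $\m G$. Taking matrices $\m G$ with one nonzero entry, we see that $E$ consists of all matrices whose columns lie in some complex subspace $E_0\subset\bC^M$.

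If $E_0=\bC^M$, then $\cT_k=V$. Otherwise choose $\m P$ with kernel $E_0$. By \eqref{eq:inE}, $T_{x_0}$ meets $E$ nontrivially, so $e(\m P)<e(\m I)$. Since $E\subset\cT_k$, we also get
\[
\m PT_{x_0}\cap\m P\cT_k=\m P\left(T_{x_0}\cap\cT_k\right)=\{\m0\}.
\]
Hence the sum defining $\m P\cT_k$ is direct, and
\[
2L\nu(\m P)+2LJ+k(2L+e(\m P))=\dim\cT_k\le2LJ+k(2L+e(\m I)).\qedhere
\]
\end{proof}

Take $J=0$ and assume (A2). Both alternatives of Lemma \ref{lem:stall} then imply $k\ge K^*$. So, below $K^*$, the sequence $\kappa_k$ increases strictly once it is positive. It could do so for $2L+d$ steps. The next lemma reduces this number to $d$.

\begin{lem}\label{lem:plain}
If $R$ is an integer with $1\le R\le\frac{2LM}{2L+d}-\binom{d+2}2$, then a.s.
\[
\m a(f_0)\rows\cap\left(T_{x_1}+\dots+T_{x_R}\right)=\{\m0\}.
\]
\end{lem}

\begin{proof}
Let $k=\lceil R/L\rceil$ and $k'=k+d$. We first compress the dictionary, then treat one snapshot, and finally return to $L$ snapshots.

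\emph{Step 1.} Among the nonzero $\m P$ that minimize $2\nu(\m P)+k'e(\m P)$, choose $\m P_0$ with the smallest $e(\m P)$. We may take it of full row rank $M_0$. Put $e_0=e(\m P_0)$ and $\m b=\m P_0\m a$. The dictionary $\m b$ satisfies (A1) in $\bC^{M_0}$. Comparison with $\m P=\m I$ gives
\begin{equation}
2M\le2M_0+k'(d-e_0).\label{eq:compare}
\end{equation}
For the dictionary $\m b$, one snapshot and an index at most $k'$, alternative \eqref{eq:stall} is impossible. Otherwise $\m P\m P_0$ would be another minimizer with a smaller value of $e$, because $\nu(\m P\m P_0)=\nu(\m P)+\nu(\m P_0)$.

\emph{Step 2.} Consider \eqref{eq:Tk} for $\m b$, one snapshot and $J=R+1-k$. We claim that $\kappa_{k-1}=0$. If not, the bound $\kappa_j\le e_0+2$ forces $\kappa_j=\kappa_{j+1}>0$ for some $j\le k+e_0\le k'$. By Lemma \ref{lem:stall} and Step 1, $\cT_j=\bC^{M_0}$, so $2M_0\le2J+k'(2+e_0)$. With \eqref{eq:compare} and $k<R/L+1$ we obtain
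\[
2M\le2J+k'(d+2)=2R+dk+d^2+2d+2<\frac{(2L+d)R}{L}+(d+1)(d+2).
\]
This contradicts the assumption on $R$. Consequently, $k$ generic tangent spaces and $R+1-k$ generic lines $\bC\m b(g_j)$ form a direct sum. This remains true if some of the tangent spaces are replaced by the lines that they contain.

\emph{Step 3.} Consider $\m b$ with $L$ snapshots and the sum
\begin{equation}
\m b(f_0)\rows+\m P_0T_{x_1}+\dots+\m P_0T_{x_R}.\label{eq:sumL}
\end{equation}
Split $\{1,\dots,R\}$ into $L$ groups of size at most $k$. For $j$ in the $l$th group, let $\m s_j$ have a generic $l$th entry and zeros elsewhere. Then \eqref{eq:sumL} is the product of $L$ subspaces of $\bC^{M_0}$, one for each column, and each of them is a direct sum by Step 2. Its dimension is $2L(R+1)+Re_0$. The generic dimension of \eqref{eq:sumL} is at least this number, which is the sum of the generic dimensions of the summands. So \eqref{eq:sumL} is a.s.\ direct.

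Finally, if $\m a(f_0)\m u\in T_{x_1}+\dots+T_{x_R}$, then applying $\m P_0$ gives $\m b(f_0)\m u=\m0$. Since $\m b(f_0)\ne\m0$ a.s., we get $\m u=\m0$.
\end{proof}

From now on $J=0$.

\begin{lem}\label{lem:local}
Under either condition in \eqref{eq:suff}, the sum of $K+d$ tangent spaces is a.s.\ direct.
\end{lem}

\begin{proof}
Suppose that $\kappa_{K+d-1}>0$. Under the first condition, Lemma \ref{lem:plain} applies with $R=K+2d-1$, because $2d-1+\binom{d+2}2=d(d+7)/2$. It gives $\kappa_R\le d$, so $\kappa_j=\kappa_{j+1}>0$ for some $j<R<K^*$. Under the second condition, the bound $\kappa_j\le2L+d$ gives such an index $j\le K+2(L+d-1)<K^*$. Both cases contradict Lemma \ref{lem:stall}.
\end{proof}

\subsection{From Local to Global Uniqueness}

We call $\m x\in X^K$ \emph{regular} if $D\Phi(\m x)$ is injective and
\begin{equation}
\partial_v\m a(f_k)\rows\not\subset\cT(\m x)\quad\text{for every }k\text{ and every tangent vector }v\ne0\text{ at }f_k.\label{eq:regular}
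\end{equation}
The regular signals form an open set. For such a signal, the atoms $\m a(f_k)$ are independent and all $\m s_k$ are nonzero.

\begin{lem}\label{lem:contact}
If (A3) holds and the sum of $K+d$ tangent spaces is a.s.\ direct, then almost every $\m x\in X^K$ is regular.
\end{lem}

\begin{proof}
The injectivity of $D\Phi$ follows from the directness and \eqref{eq:dim}. Define the increasing subspaces
\[
\Xi_k\triangleq\left\{v:\ \partial_v\m a(f_0)\rows\subset T_{x_0}+\cT_k\right\}.
\]
Their dimensions are a.s.\ constant and at most $d$. By symmetry it suffices to show that $\Xi_{K-1}=\{0\}$.

We first check that $\Xi_0=\{0\}$. If $v\in\Xi_0$, then for every $\m u$ there is a real tangent vector $w$ such that the columns of $\partial_v\m a(f_0)\m u-\partial_w\m a(f_0)\m s_0$ lie in $\bC\m a(f_0)$. If $L\ge2$, take $\m u$ not parallel to $\m s_0$. Then $\partial_v\m a(f_0)\in\bC\m a(f_0)$, and $v=0$ because $e(\m I)=d$. If $L=1$, take $\m u=i\m s_0$. Then $i\partial_v\m a(f_0)-\partial_w\m a(f_0)\in\bC\m a(f_0)$, and $v=0$ by (A3).

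Now suppose that $\Xi_{K-1}\ne\{0\}$. Then $\Xi_k=\Xi_{k+1}\ne\{0\}$ a.s.\ for some $k\le K+d-2$. By symmetry, $\Xi_{k+1}$ does not change when any one of $x_1,\dots,x_{k+1}$ is omitted. So for $v\in\Xi_{k+1}$,
\[
\partial_v\m a(f_0)\rows\subset\bigcap_{l=1}^{k+1}\Big(T_{x_0}+\sum_{1\le j\le k+1,\ j\ne l}T_{x_j}\Big)=T_{x_0},
\]
since the sum of these $k+2\le K+d$ tangent spaces is direct. Hence $\Xi_{k+1}\subset\Xi_0$, a contradiction.
\end{proof}

\begin{lem}\label{lem:global}
Suppose that almost every $\m x\in X^K$ is regular but $K$ is not recoverable. Then there is an analytic map $g$ from a nonempty open subset of $\Theta^K$ to $\Theta$ such that
\begin{equation}
\m a(g(\m f))\in U_{\m f}\quad\text{and}\quad g(\m f)\notin\{f_1,\dots,f_K\}.\label{eq:extra}
\end{equation}
Moreover, $K\ge M-d$.
\end{lem}

\begin{proof}
\emph{Step 1: an analytic second decomposition.} Let $G$ be the set of regular signals and $p=\dim X^K$. Since $\Phi$ is locally Lipschitz, $\Phi(X^K\setminus G)$ has zero $p$-dimensional Hausdorff measure. Since $\Phi$ is locally bi-Lipschitz on $G$, the preimage of this set is null. Hence a set of $\m x\in G$ of positive measure has a second decomposition that also lies in $G$.

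The pairs in $G\times G$ that are not permutations of each other form an open set. Write it as a countable union of products $O\times O'$ of open sets on which $\Phi$ is an embedding. For one of these products, $Z=O\cap\Phi^{-1}(\Phi(O'))$ has positive measure. Choose a point of $Z$ whose neighborhoods all meet $Z$ in positive measure. Near its image, the submanifold $\Phi(O')$ is the zero set of an analytic map $h$. Then $h\circ\Phi$ vanishes on a set of positive measure, and hence on a neighborhood of the point. After shrinking $O$ we obtain an analytic map $\psi:O\to O'$ with $\Phi\circ\psi=\Phi$. Differentiating and comparing dimensions gives $\cT(\m x)=\cT(\psi(\m x))$ on $O$.

\emph{Step 2: both decompositions have the same span.} Fix $\m x\in O$. For $\m t\in\bR^K$ near $(1,\dots,1)$, let $\m x(\m t)$ have components $(f_k,t_k\m s_k)$, and let $(g_j(\m t),\m r_j(\m t))$ be the components of $\psi(\m x(\m t))$. Real scaling does not change the tangent spaces, so $\cT(\psi(\m x(\m t)))$ is a fixed space $\cT$. We have $\m a(g_j(\m t))\m u\in\cT$ for all $\m t$ and $\m u$. Differentiating and applying \eqref{eq:regular} at $\psi(\m x(\m t))$ shows that each $g_j$ is constant in $\m t$. Now differentiate
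\[
\sum_kt_k\m a(f_k)\m s_k=\sum_j\m a(g_j)\m r_j(\m t)
\]
with respect to $t_k$. This gives $\m a(f_k)\in U_{\m g}$ for all $k$, so $U_{\m f}=U_{\m g}$. If $\m g$ were a permutation of $\m f$, the amplitudes would agree too, by independence of the atoms. So some $g_j$ differs from all $f_k$. Fixing the amplitudes of $\m x$ and varying $\m f$ in a small neighborhood gives \eqref{eq:extra}.

\emph{Step 3: the bound on $K$.} Write $\m a(g(\m f))=\sum_kc_k(\m f)\m a(f_k)$ with analytic coefficients. By (A2), after shrinking and renumbering, $c_1c_2\ne0$. For $\theta\in\Theta$, let $B(\theta)$ be the real span of the first derivatives of $\m a$ at $\theta$, taken modulo $U_{\m f}$. Differentiation with respect to $f_k$ gives $c_kB(f_k)\subset B(g(\m f))$. The injectivity of $D\Phi$ implies $\dim B(f_1)=d$. Therefore $c_2B(f_2)\subset B(g(\m f))=c_1B(f_1)$.

Let $W$ be the complex span of the atoms $\m a(f_k)$, $k\ne2$, and of the first derivatives at $f_1$. It does not depend on $f_2$, and we have shown that $\partial_v\m a(f_2)\in W+\bC\m a(f_2)$ for all $v$ and all $f_2$ in an open set. A matrix $\m P$ with kernel $W$ is thus zero or has $e(\m P)=0$. By \eqref{eq:rankone}, $M-1\le\dim_{\bC}W\le K-1+d$.
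\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
By Lemmas \ref{lem:local} and \ref{lem:contact}, almost every signal is regular. Since $K^*<M$, either condition in \eqref{eq:suff} gives $K<M-d$. Hence $K$ is recoverable by Lemma \ref{lem:global}.
\end{proof}

\subsection{Sinusoids and Noise}

\begin{proof}[Proof of Theorem \ref{thm:flats}]
If $\m P$ selects the samples in $F$, then $\nu(\m P)=|\Omega\setminus F|$ and $e(\m P)=\dim F$. So $K^*$ is at most the right-hand side of \eqref{eq:flats}. For the converse, given $\m P\ne\m0$ with $e(\m P)<d$, it suffices to find $F$ with $|\Omega\setminus F|\le\nu(\m P)$ and $\dim F\le e(\m P)$.

Choose $w\in\bR^d$ so that the numbers $\langle n,w\rangle$, $n\in\Omega$, are distinct, and order $\Omega$ so that they decrease. Row operations and the removal of zero rows change neither $\nu$ nor $e$. We may therefore assume that $\m P$ is in row echelon form with unit pivots and no zero rows. Let $\Omega'$ be the set of pivot positions.

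Let $\m H$ be the $M\times(d+1)$ matrix with rows $[1,n^T]$. Up to constant factors, the columns of $\m P\diag(\m a(f))\m H$ are $\m P\m a(f)$ and its first derivatives. This matrix has complex rank at most $e(\m P)+1$ for almost every real $f$, and hence for all $f\in\bC^d$ by analytic continuation. Take $f=-itw/(2\pi)$ and multiply the row with pivot $n$ by $e^{-t\langle n,w\rangle}$. As $t\to+\infty$, this row tends to $[1,n^T]$. Thus the rows of $\m H$ indexed by $\Omega'$ have rank at most $e(\m P)+1$, and the affine hull $F$ of $\Omega'$ has the required properties.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Represent the frequencies by a point $\m z$ in a product of unit circles, so that $\Phi$ is polynomial. The set of all triples $(\m z,\m S/(1+\|\m S\|_{\rm F}),\Phi(\m z,\m S))$ is semialgebraic of dimension $p=\dim X^K$. The frontier of a nonempty semialgebraic set, that is, its closure minus the set, has smaller dimension \cite[Proposition 2.8.13]{bcr}. Hence the limits of $\Phi$ along sequences with $\|\m S\|_{\rm F}\to\infty$ lie in a semialgebraic set of dimension less than $p$.

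Since $K$ is recoverable, the constant rank theorem shows that $D\Phi$ is injective almost everywhere. So almost every $\m x$ is identifiable, has injective $D\Phi(\m x)$, and has data outside the above set. For such $\m x$, every sequence whose data converge to $\Phi(\m x)$ is bounded and accumulates only at permutations of $\m x$. Near these points $\Phi$ is bi-Lipschitz. A minimizer has at most $K$ atoms. Padded with zero amplitudes, it is a point of $X^K$ with data within $2\eta$ of $\Phi(\m x)$. For small $\eta$ it is therefore within $C\eta$ of a permutation of $\m x$, and none of its amplitudes is zero.
\end{proof}

\section{Proofs for Dictionaries With One Parameter}

In this section $d=1$ and $m\triangleq M-K$. The inequality $K\le2LM/(2L+1)$ is equivalent to $K\le2Lm$, and likewise for the strict inequality. Larger $K$ are not recoverable by Theorem \ref{thm:main}. So we assume $K\le2Lm$, and in particular $m\ge1$.

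\subsection{Recovery Below the Counting Bound}

We use two elementary facts. Complex matrices $\m Y_k$ are independent over $\bR$ if and only if the pairs $[\m Y_k,\overline{\m Y}_k]$ are independent over $\bC$. A polynomial in complex variables $(\m S,\m T)$ that vanishes whenever $\m T=\overline{\m S}$ is zero.

\begin{lem}\label{lem:slots}
Let $\m b_1,\dots,\m b_K\in\bC^m$, and suppose that any $m$ or fewer of them are independent over $\bC$. If $K\le2Lm$, then $\m b_1\m s_1,\dots,\m b_K\m s_K$ are independent over $\bR$ for almost every $\m S$. If $K<2Lm$, they remain independent when $i\m b_1\m s_1$ is added.
\end{lem}

\begin{proof}
For the first claim it suffices to find rows $\m s_k,\m t_k$ such that the $m\times2L$ matrices $[\m b_k\m s_k,\overline{\m b}_k\m t_k]$ are independent over $\bC$. Let each $[\m s_k,\m t_k]$ be a coordinate vector, and use each of the $2L$ coordinates at most $m$ times.

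For the second claim we add the matrix $[i\m b_1\m s_1,-i\overline{\m b}_1\m t_1]$ and take $\m s_1=\m t_1=[1,0,\dots,0]$. The two matrices with index $1$ have the same span as $[\m b_1\m s_1,\m0]$ and $[\m0,\overline{\m b}_1\m t_1]$. They use two different coordinates once each, which leaves $2Lm-2\ge K-1$ places for the other indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By \eqref{eq:rankone}, for every complex subspace of codimension at least two there is $f$ such that $\m a(f)$ and $\m a'(f)$ are independent modulo that subspace. By (A1), every proper subspace misses some atom. Choosing the parameters one at a time, we can make
\[
\m a(f_1),\dots,\m a(f_K),\ \m a'(f_1),\dots,\m a'(f_{\min(m,K)})
\]
independent. They are then independent for almost every $\m f$. By symmetry, the vectors
\begin{equation}
\m b_k\triangleq\m a'(f_k)\bmod U_{\m f}\ \in\ \bC^M/U_{\m f}\cong\bC^m\label{eq:bk}
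\end{equation}
satisfy the hypothesis of Lemma \ref{lem:slots} for almost every $\m f$. For such $\m f$, the map $D\Phi(\m x)$ is injective if and only if the matrices $\m b_k\m s_k$ are independent over $\bR$. Condition \eqref{eq:regular} holds at index $1$ if $i\m b_1\m s_1$ is outside their real span, and similarly at the other indices. Thus almost every signal is regular whenever $K<2Lm$. If also $K\le M-2$, then $K$ is recoverable by Lemma \ref{lem:global}.
\end{proof}

\subsection{Classification of Linear Arrays}

For $\m\zeta=(\zeta_1,\dots,\zeta_M)$, write the generalized Vandermonde determinant as
\[
\Delta_\Omega(\m\zeta)\triangleq\det\left[\zeta_j^n\right]_{n\in\Omega,\,j\le M}=\sigma_\Omega(\m\zeta)\prod_{j<l}(\zeta_l-\zeta_j),
\]
where $\sigma_\Omega$ is a Schur polynomial. We use the following theorem of Dvornicich and Zannier \cite{dz}; see also \cite{rajan}. \emph{If $\min\Omega=0$, $\gcd\Omega=1$ and $\Omega$ is not uniform, then $\sigma_\Omega$ is irreducible over $\bC$.}

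In that case $M\ge3$, and $\sigma_\Omega$ involves all $M$ variables because it is symmetric and nonconstant. The same holds for $\Omega^*$. Comparing the monomials of the determinants shows that $\sigma_\Omega$ and $\sigma_{\Omega^*}$ are proportional only if $\Omega=\Omega^*$. If all $|\zeta_j|=1$, then
\begin{equation}
\overline{\Delta_\Omega(\m\zeta)}=\pm(\zeta_1\cdots\zeta_M)^{-D}\Delta_{\Omega^*}(\m\zeta).\label{eq:conj}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
In view of Theorem \ref{thm:one}, four statements remain to be proved.

\medskip\noindent\emph{(a) If $\Omega$ is uniform and $K\le2Lm$, then $K$ is recoverable.}
This is the classical forward--backward prediction argument. Let $g_1,\dots,g_K$ be the frequencies of any decomposition of $\Phi(\m x)$, and put $\rho(f)=\prod_j\sin\pi(f-g_j)$. For $0\le n<m$, the function $e^{i\pi(K+2n)f}\rho(f)$ is a linear combination of the entries of $\m a(f)$, and it vanishes at every $g_j$. Applying these combinations to the data gives
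\[
\sum_k\rho(f_k)\,\widetilde{\m b}_k\m s_k=\m0,\qquad\widetilde{\m b}_k=\left[e^{i\pi(K+2n)f_k}\right]_{0\le n<m}.
\]
For distinct $f_k$, the vectors $\widetilde{\m b}_k$ satisfy the hypothesis of Lemma \ref{lem:slots}. The numbers $\rho(f_k)$ are real, so they all vanish when $\m S$ is outside a null set that depends on $\m f$ only. Then $\m g$ is a permutation of $\m f$, and the amplitudes agree as well.

\medskip\noindent\emph{(b) If $\Omega$ is not symmetric and $K=M-1<2Lm$, then $K$ is recoverable.}
Almost every signal is regular by the proof of Theorem \ref{thm:one}. If $K$ is not recoverable, Lemma \ref{lem:global} gives a map $g$ as in \eqref{eq:extra}. The determinant $\Delta_\Omega$ then vanishes at $(e^{i2\pi f_1},\dots,e^{i2\pi f_K},e^{i2\pi g(\m f)})$, whose entries are distinct. By \eqref{eq:conj}, both $\sigma_\Omega$ and $\sigma_{\Omega^*}$ vanish there. They are coprime, so their resultant in the last variable is a nonzero polynomial in the first $K$ variables. It vanishes on an open subset of the torus, which is impossible.

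\medskip\noindent\emph{(c) If $\Omega$ is symmetric but not uniform, then $K=M-1$ is not recoverable.}
The functions $Q(f)=e^{-i\pi Df}\sum_{n\in\Omega}q_ne^{i2\pi nf}$ with $q_{D-n}=\overline q_n$ are real valued and form a real space of dimension $M$. This space contains $\sin\pi Df$. Since $D\ge M$, the latter has simple zeros at the distinct frequencies $j/D$, $0\le j\le M-1$.

The atoms at the first $M-1$ of these zeros are independent, because their rows with $n\ne D$ form a Vandermonde matrix with distinct nodes. The admissible vectors $\m q$ span $\bC^M$ over $\bC$, so the corresponding $M-1$ evaluations are independent on our real space. Hence, for all $\m f$ near $(0,1/D,\dots,(M-2)/D)$, some $Q$ close to $\sin\pi Df$ vanishes at $f_1,\dots,f_K$. It also changes sign at some $g$ near $(M-1)/D$. Since $U_{\m f}$ is the hyperplane annihilated by $\m q$, we get $\m a(g)\in U_{\m f}$. One atom can now be exchanged for $\m a(g)$ without changing the span. So no signal with frequencies in this open set is identifiable.

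\medskip\noindent\emph{(d) If $\Omega$ is not uniform, then $K=2Lm$ is not recoverable.}
Suppose that it is. Here $\dim X^K=\dim V$. If $\m x$ has a second decomposition $\m x'$ that is not a permutation of it, then $D\Phi(\m x)$ must be singular. Otherwise $\Phi$ would map small neighborhoods of $\m x$ onto neighborhoods of $\Phi(\m x')$, and no signal near $\m x'$ would be identifiable.

Take generic $\m f,\m g\in\Theta^K$. Let $\m b_k$ be as in \eqref{eq:bk}, and let $\m c_k=\m a(f_k)\bmod U_{\m g}$. In each of these two families, any $m$ vectors are independent. Put $\cK=\{\m\gamma\in\bC^K:\sum_k\gamma_k\m c_k=\m0\}$. If the columns of $\m S$ lie in $\cK$, then $(\m f,\m S)$ has a second decomposition with frequencies $\m g$, so the matrices $\m b_k\m s_k$ are dependent over $\bR$. Apply the two facts stated before Lemma \ref{lem:slots}, in coordinates on $\cK$. They show that the $K$ matrices
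\begin{equation}
[\m b_k\m s_k,\ \overline{\m b}_k\m t_k]\in\bC^{m\times2L}\label{eq:dep}
\end{equation}
are dependent over $\bC$ whenever the columns of $\m S$ lie in $\cK$ and those of $\m T$ lie in $\overline{\cK}$.

We test this on vectors of minimal support. Index the components modulo $K$, and for $0\le l<2L$ put
\[
I_l=\{lm,lm+1,\dots,lm+m\},\qquad A_l=I_l\setminus\{lm+m\},\qquad B_l=I_l\setminus\{lm\}.
\]
The blocks $I_l$ cover all indices and form a cycle. Let $\m\gamma^l$ and $\m\beta^l$ be the linear relations supported on $I_l$ among the $\m c_k$ and among the $\m b_k$, respectively. Each is unique up to scale and has no zero entry on $I_l$. Use $\m\gamma^l$, $l<L$, as the columns of $\m S$, and $\overline{\m\gamma^l}$, $l\ge L$, as the columns of $\m T$.

Let $\m v\ne\m0$ be a relation among the matrices \eqref{eq:dep}. Reading it column by column, we find that on $I_l$ the vector $\m v$ is a multiple of $(\beta^l_k/\gamma^l_k)_k$ if $l<L$, and of its conjugate if $l\ge L$. Consecutive blocks overlap, so $\m v$ has no zero entry. The identity $\prod_lv_{lm+m}/v_{lm}=1$ shows that
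\[
\prod_{l<L}\frac{\gamma^l_{lm+m}}{\gamma^l_{lm}}\ \prod_{l\ge L}\overline{\left(\frac{\gamma^l_{lm+m}}{\gamma^l_{lm}}\right)}
\]
equals the same expression in the $\m\beta^l$, and thus does not depend on $\m g$.

Put $z_k=e^{i2\pi f_k}$ and $w_k=e^{i2\pi g_k}$. Cramer's rule gives $\gamma^l_{lm+m}/\gamma^l_{lm}=\pm\Delta_\Omega(\m w,\m z_{A_l})/\Delta_\Omega(\m w,\m z_{B_l})$. By \eqref{eq:conj}, the function
\[
\prod_{l<L}\frac{\Delta_\Omega(\m w,\m z_{A_l})}{\Delta_\Omega(\m w,\m z_{B_l})}\ \prod_{l\ge L}\frac{\Delta_{\Omega^*}(\m w,\m z_{A_l})}{\Delta_{\Omega^*}(\m w,\m z_{B_l})}
\]
is independent of $\m w$ almost everywhere on the torus, and hence as a rational function.

The irreducible factor $\sigma_\Omega(\m w,\m z_{A_0})$ of the numerator involves $\m w$, so it must also occur in the denominator. It involves $M\ge3$ variables, so it is not a difference of two variables. It is therefore proportional to one of the Schur factors, which forces $A_0=B_l$ for some $l$. Since $0\in A_0$, we have $l=2L-1$. The equality $\{0,\dots,m-1\}=\{K-m+1,\dots,K\}$ modulo $K\ge2m$ then gives $m=1$. As $2L-1\ge L$, the factor in the denominator is $\sigma_{\Omega^*}(\m w,\m z_{A_0})$. Thus $\Omega$ is symmetric and $K=M-1$, which contradicts (c).
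\end{proof}

\section{Examples}

We first consider the ten-element array $\{1,2,7,11,24,27,35,42,54,56\}$ used in \cite{yx}. It misses the residue $3$ modulo $5$, so the five atoms at multiples of $1/5$ are dependent. Condition \eqref{eq:yx} therefore covers at most two sources for $L=1$, and at most three for any $L$. The array is not symmetric, and Theorem \ref{thm:linear} gives the following largest recoverable values of $K$.
\begin{center}
\begin{tabular}{l|ccccc}
 & $L=1$ & $L=2$ & $L=3$ & $L=4$ & $L\ge5$\\\hline
array of \cite{yx} & 6 & 7 & 8 & 8 & 9\\
uniform array, $M=10$ & 6 & 8 & 8 & 8 & 9
\end{tabular}
\end{center}
The difference between the two guarantees can be arbitrarily large. The array $\{0,1,3,4,6,7,\dots\}$ has spark $3$, so \eqref{eq:yx} covers a single source. With $M\ge4$ sensors and one snapshot, it identifies $\lceil2M/3\rceil-1$ sources almost surely.

We next consider a planar array that is not contained in a line. If $M_1$ is the largest number of collinear sensors, then Theorem \ref{thm:flats} gives
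\[
K^*=\min\left\{\frac{LM}{L+1},\ 2L(M-M_1)\right\}.
\]
The first term is the minimum whenever $M_1\le3M/4$, whether the array is rectangular, circular or irregular. For these arrays every $K\le LM/(L+1)-9$ is recoverable. With one snapshot, every $K<M/2-4$ is recoverable and no $K>M/2$ is.

Finally, polynomial-phase signals of degree $d$ observed at $M>d$ distinct times $t$ correspond to $\Omega=\{(t,t^2,\dots,t^d)\}$. Any $d+1$ of these points are affinely independent, so $K^*=2LM/(2L+d)$ for every choice of the times.

\section{Conclusion}

We showed that, under (A1)--(A3), a count of unknowns determines the limit of almost sure recovery in CCS up to a constant that depends only on the number of parameters per atom. The count was made explicit for sinusoids, and the limit was found exactly for integer linear arrays with coprime differences. Two questions remain open. One is whether the constant $d(d+7)/2$ can be reduced to $O(d)$. The other is how close to $K^*$ a polynomial-time method can come on a general sampling set.

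\end{document}
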